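\documentclass[letterpaper, 10 pt, conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\dx}{\boldsymbol{d}_x}
\newcommand{\ub}{\boldsymbol{u}_{\rm b}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Cs}{\mathcal{C}_{\rm S}}
\newcommand{\Cb}{\mathcal{C}_{\rm B}}
\newcommand{\Cd}{\mathcal{C}_{\rm D}}
\newcommand{\Ci}{\mathcal{C}_{\rm I}}
\newcommand{\pn}{\boldsymbol{\phi}^{n}_{\rm b}}
\newcommand{\pd}{\boldsymbol{\phi}^{d}_{\rm b}}
\newcommand{\stm}{\boldsymbol{\Phi}^{n}_{\rm b}}

\begin{document}

\title{\LARGE \textbf{Disturbance-Robust Backup Control Barrier Functions:\\
A Short Proof of the Safety Theorem}}
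\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Disturbance-robust backup control barrier functions certify safety under bounded disturbances through a continuum of constraints along a predicted trajectory. The safety theorem of van Wijk et al.\ for this method was obtained by appeal to a general invariance theorem. We give a short, self-contained proof from the chain rule, compactness and Gronwall's inequality. It covers both usual ways of imposing the constraints. In the first, they hold near the implicit safe set, with extended class-$\mathcal{K}$ functions and an arbitrary controller. In the second, they hold on that set alone, with a locally Lipschitz controller, continuous tightening terms and nonzero gradients of the active constraints. Scaling the disturbance by a factor below one reduces the second case to the sign argument that settles the first. An example shows that the gradient condition, which the original statement leaves implicit, cannot be dropped.
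\end{abstract}

\section{Introduction}

\textit{Control barrier functions (CBFs)} \cite{ames} turn the forward invariance of a set into an inequality on the control input. The \textit{backup set method} \cite{gurriet} supplies a suitable set by following the flow of a backup controller, at the price of one inequality for each instant of the prediction horizon. Van Wijk, Coogan, Molnar, Majji and Hobbs \cite{source} extended the method to bounded disturbances by tightening the set and adding robustness terms in the manner of \cite{jankovic}. Their main result \cite[Thm.~3]{source} is that the resulting constraints keep the disturbed state in the tightened set $\Ci$, and hence safe. Its proof invokes the CBF theorem, which is stated there for one function and no disturbance, so the work of proving invariance lies in that citation.

Two kinds of argument are available for this step. When barrier inequalities also hold outside the set, the sign of a derivative suffices \cite{konda,maghenem}. When they hold on the set alone, more is needed. Freire, Jafarpour and Nicotra \cite{freire} treat robust CBFs through Nagumo's theorem and a description of the tangent cone under a constraint qualification. The closest work is that of Cohen, Ong, Mestres and Ames \cite[Lem.~1, Thm.~1]{cohen}, who prove invariance for a compact family of constraints and autonomous dynamics. Following \cite[Ch.~4]{blanchini}, they assume a common inward direction at each boundary point and perturb the dynamics by an inward vector field, which they construct with a partition of unity. They then estimate the active, nearly active and remaining constraints in turn, and pass to a limit.

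The contribution of this letter is a shorter route to \cite[Thm.~3]{source}, which uses the robustness terms already present in the constraints. If the disturbance is multiplied by $\theta<1$, part of these terms is left over. By continuity, this surplus gives the required sign on a neighborhood of $\Ci$, and it remains to let $\theta\to1$. No tangent cone, comparison lemma, auxiliary vector field, partition of unity or estimate on nearly active constraints is needed. The sign argument and the idea of perturbing and passing to a limit belong to the works above. What we add is the choice of perturbation and the one-step construction of the neighborhood.

The statement in \cite{source} does not say at which states the constraints are imposed, so we prove it under both conventions. If they hold near $\Ci$, with extended class-$\mathcal{K}$ functions, nothing is required of the controller or of the gradients. If they hold only on $\Ci$, we take a locally Lipschitz controller, continuous tightening terms and nonzero gradients of the active constraints. The gradient condition is not printed in \cite[Thm.~3]{source}, but it is a hypothesis of the CBF theorem applied there, and without it this version is false (Section~\ref{sec:counter}). Remark~\ref{rem:variants} treats discontinuous tightening terms and other domains for the constraints.

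\section{Preliminaries}

\subsection{Disturbed Dynamics}

We work in the setting of \cite{source}, with the system
\begin{equation}\label{eq:sys}
\dot{\x}=f(\x)+g(\x)\uu+\dx(t),\qquad \norm{\dx(t)}\le\xi .
\end{equation}
Here $\xi>0$, the input lies in $\mathcal{U}\subseteq\mathbb{R}^m$, and $f,g$ are locally Lipschitz on an open set $\X\subseteq\mathbb{R}^n$. The disturbance is measurable, for instance piecewise continuous. Solutions are locally absolutely continuous and, as in \cite{source}, are considered on their interval of existence $[0,t_{\max})$.

We will use continuous dependence in the following form. Let $F$ be locally Lipschitz on $\X$, let $\x(\cdot)$ solve $\dot{\x}=F(\x)+\dx$, and let $\x_\theta(\cdot)$ be the solution from the same initial state with $\dx$ replaced by $\theta\dx$. Then
\begin{equation}\label{eq:limit}
\lim_{\theta\uparrow1}\x_\theta(t)=\x(t)\qquad\text{for each } t<t_{\max}.
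\end{equation}
Indeed, let $L$ be a Lipschitz constant of $F$ on a compact neighborhood of $\x([0,t])$ in $\X$. Up to time $t$, and while $\x_\theta$ is in that neighborhood, Gronwall's inequality gives $\norm{\x_\theta-\x}\le(1-\theta)\xi te^{Lt}$. For $\theta$ near $1$ this bound keeps $\x_\theta$ in the neighborhood on all of $[0,t]$, and \eqref{eq:limit} follows.

\subsection{Implicitly Defined Sets}

Let $h,h_{\rm b}:\X\to\mathbb{R}$ be continuously differentiable, with Lipschitz constants $\mathcal{L}_h,\mathcal{L}_{h_{\rm b}}$. They define the safe set $\Cs\triangleq\{h\ge0\}$ and the backup set $\Cb\triangleq\{h_{\rm b}\ge0\}$. A backup controller $\ub$ gives the field $f_{\rm cl}\triangleq f+g\ub$, which is continuously differentiable, as the use of its Jacobian in \cite{source} presupposes. Write $\pn(\tau,\x)$ for the flow of $f_{\rm cl}$ and $\pd(\tau,\x)$ for the flow of $f_{\rm cl}+\dx$. Both are assumed to exist on $[0,T]\times\X$. The nominal flow and its invertible sensitivity matrix $\stm\triangleq\partial\pn/\partial\x$ are continuous in $(\tau,\x)$.

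The tightening terms are chosen as in \cite{source}. Given a bound
\begin{equation}\label{eq:dev}
\norm{\pn(\tau,\x)-\pd(\tau,\x)}\le\delta_{\max}(\tau)
\end{equation}
for all $\x\in\Cs$ and $\tau\in[0,T]$, they are any numbers with
\begin{equation}\label{eq:eps}
\epsilon_\tau\ge\mathcal{L}_h\delta_{\max}(\tau),\qquad
\epsilon_{\rm b}\ge\mathcal{L}_{h_{\rm b}}\delta_{\max}(T).
\end{equation}
Let $\I$ be the compact index set formed by $[0,T]$ and one isolated point ${\rm b}$, and put
\begin{align*}
H_\tau(\x)&\triangleq h(\pn(\tau,\x))-\epsilon_\tau,\\
H_{\rm b}(\x)&\triangleq h_{\rm b}(\pn(T,\x))-\epsilon_{\rm b}.
\end{align*}
The two implicit sets are
\begin{align*}
\Ci&\triangleq\{\x\in\X : H_i(\x)\ge0\ \ \forall i\in\I\},\\
\Cd&\triangleq\left\{\x\in\X \,\middle|\,
\begin{array}{c}
h(\pd(\tau,\x))\ge0\ \ \forall\tau\in[0,T],\\
h_{\rm b}(\pd(T,\x))\ge0
\end{array}\right\}.
\end{align*}
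The set $\Ci$ is closed in $\X$. The set $\Cd$ may be formed with any disturbance signal for which \eqref{eq:dev} holds.

\section{Disturbance Robustness}

Since $\nabla H_\tau(\x)=\nabla h(\pn(\tau,\x))\stm(\tau,\x)$, and likewise for $H_{\rm b}$, the constraints of \cite[Thm.~3]{source} say that for all $i\in\I$
\begin{multline}\label{eq:con}
\nabla H_i(\x)\big(f(\x)+g(\x)\uu\big)-\xi\norm{\nabla H_i(\x)}\\
\ge-\alpha_i(H_i(\x)).
\end{multline}
Here $\alpha_\tau=\alpha$ and $\alpha_{\rm b}$ are of class $\mathcal{K}_\infty$. We use only that they are continuous and vanish at zero. We call them \textit{extended} if they are also defined, and nonpositive, at negative arguments.

We begin with the inclusions, which follow from the same Lipschitz estimate as in \cite[Lem.~1]{source}.

\begin{lemma}\label{lem:incl}
$\Ci\subseteq\Cd\subseteq\Cs$.
\end{lemma}
\begin{proof}
Taking $\tau=0$ shows that $\Cd\subseteq\Cs$ and, as $\epsilon_0\ge0$, that $\Ci\subseteq\Cs$. Thus \eqref{eq:dev} applies to $\x\in\Ci$, and
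\[
h(\pd(\tau,\x))\ge h(\pn(\tau,\x))-\mathcal{L}_h\delta_{\max}(\tau)\ge H_\tau(\x)\ge0 .
\]
In the same way $h_{\rm b}(\pd(T,\x))\ge H_{\rm b}(\x)\ge0$.
\end{proof}

Next comes the familiar sign argument (cf.\ \cite{konda,maghenem}): a function that cannot decrease while negative never becomes negative.

\begin{lemma}\label{lem:sign}
Let $\N$ be open with $\Ci\subseteq\N\subseteq\X$, and let $\x(\cdot)$ solve \eqref{eq:sys} with $\x(0)\in\Ci$ and $\norm{\dx}\le\rho$. Suppose that along this solution, for every $i\in\I$,
\begin{equation}\label{eq:sign}
\nabla H_i(\x)\big(f(\x)+g(\x)\uu\big)\ge\rho\norm{\nabla H_i(\x)}
\end{equation}
whenever $\x\in\N$ and $H_i(\x)<0$. Then $\x(t)\in\Ci$ for all $t\in[0,t_{\max})$.
\end{lemma}
\begin{proof}
Let $s>0$ be the first time at which $\x(s)\notin\N$, or $s=t_{\max}$ if there is none. Fix $i$ and put $y(t)=H_i(\x(t))$. By \eqref{eq:sign} and the Cauchy--Schwarz inequality, $\dot y\ge0$ at almost every $t<s$ with $y(t)<0$. So $\min\{y,0\}^2$ starts at zero and has derivative $2\min\{y,0\}\dot y\le0$ almost everywhere on $[0,s)$, and it therefore vanishes there. Hence $\x(t)\in\Ci$ for $t<s$. If $s<t_{\max}$, closedness would give $\x(s)\in\Ci\subseteq\N$, a contradiction.
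\end{proof}

We can now prove the safety theorem of \cite{source}.

\begin{theorem}\label{thm:main}
Let $\x(\cdot)$ solve \eqref{eq:sys} with $\x(0)\in\Ci$. Suppose that the constraints \eqref{eq:con} are imposed in either of the following ways.
\begin{enumerate}
\item[(a)] Near $\Ci$: the $\alpha_i$ are extended, and the applied input satisfies \eqref{eq:con} whenever $\x(t)$ lies in a given open set $\N$ with $\Ci\subseteq\N\subseteq\X$, for example $\N=\X$.
\item[(b)] On $\Ci$: $\uu=k(\x)$ for a locally Lipschitz $k:\X\to\mathcal{U}$ that satisfies \eqref{eq:con} on $\Ci$, the term $\epsilon_\tau$ is continuous in $\tau$, and $\nabla H_i(\x)\ne0$ whenever $\x\in\Ci$ and $H_i(\x)=0$.
\end{enumerate}
Then $\x(t)\in\Ci\subseteq\Cd\subseteq\Cs$ for all $t\in[0,t_{\max})$.
\end{theorem}
\begin{proof}
The inclusions are Lemma~\ref{lem:incl}. In case (a), the right side of \eqref{eq:con} is nonnegative when $H_i<0$, so Lemma~\ref{lem:sign} applies with $\rho=\xi$.

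In case (b), let $F=f+gk$, fix $\theta\in(0,1)$, and define on $\X$
\begin{equation}\label{eq:mu}
\mu\triangleq\min_{i\in\I}\,\max\big\{H_i,\ \nabla H_i\,F-\theta\xi\norm{\nabla H_i}\big\}.
\end{equation}
The expression being minimized is continuous in $(i,\x)$ and $\I$ is compact, so the minimum is attained and $\mu$ is continuous. At a point of $\Ci$, either $H_i>0$, or $H_i=0$ and by \eqref{eq:con} the second entry in \eqref{eq:mu} is at least $(1-\theta)\xi\norm{\nabla H_i}>0$. Thus the open set $\N=\{\mu>0\}$ contains $\Ci$.

On $\N$, if $H_i<0$ then the second entry must be positive, which gives \eqref{eq:sign} with $\rho=\theta\xi$. By Lemma~\ref{lem:sign}, the solution $\x_\theta$ driven by $\theta\dx$ stays in $\Ci$. Since $\Ci$ is closed in $\X$, \eqref{eq:limit} yields $\x(t)\in\Ci$.
\end{proof}

\begin{remark}\label{rem:variants}
The invariance argument in case (b) applies to any compact family with $H_i$ and $\nabla H_i$ continuous in $(i,\x)$, including a single function. For a locally Lipschitz $k$ this gives three variants, none of which needs $\epsilon_\tau$ to be continuous.
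\begin{enumerate}
\item[(i)] Suppose each $H_i$ meets the hypotheses of the CBF theorem cited in \cite{source}: its inequality holds on $\{H_i\ge0\}$, and $\nabla H_i\neq0$ on $\{H_i=0\}$. Taking one index at a time shows that each $\{H_i\ge0\}$, and hence $\Ci$, is invariant.
\item[(ii)] Suppose \eqref{eq:con} holds on $\Cs$ with extended $\alpha_i$, and $\nabla h\ne0$ on $\{h=0\}$. If $\epsilon_0>0$, case (a) applies with $\N=\{h>0\}$. If $\epsilon_0=0$, the argument for the single function $H_0=h$ keeps the solution in $\Cs$, and then case (a) applies with $\N=\X$.
\item[(iii)] Suppose \eqref{eq:con} holds only on $\Ci$. Replace $[0,T]$ in $\I$ by the closure of $\{(\tau,\epsilon_\tau)\}$, with $H_{(\tau,c)}(\x)=h(\pn(\tau,\x))-c$. This set is compact, since $0\le\epsilon_\tau\le h(\pn(\tau,\x(0)))$. By continuity, $\Ci$ is unchanged and \eqref{eq:con} holds for the new indices. So $\Ci$ is invariant if the gradient condition of case (b) holds for this family.
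\end{enumerate}
\end{remark}

\begin{remark}
For a locally Lipschitz feedback, maximal solutions in Theorem~\ref{thm:main} have $t_{\max}=\infty$ if $\Ci$ is compact. The same holds, by linear growth, if $\X=\mathbb{R}^n$, $f$ and $g$ are Lipschitz and $\mathcal{U}$ is bounded. Like \cite[Thm.~3]{source}, the theorem concerns the full continuum of constraints and does not assert that they are feasible.
\end{remark}

\section{Examples}

The following examples examine the hypotheses of case (b). They play no part in the proof.

\subsection{A Vanishing Gradient}\label{sec:counter}

Take $\dot x=u+d_x$ with $\X=(-2,2)$, $\mathcal{U}=[-2,2]$ and $\xi=1/8$. Let $h=1-x^2$ and $h_{\rm b}=1/4-x^2$. Both have Lipschitz constant $4$ and nonzero gradient on their zero sets. The backup law $u_{\rm b}=-x$ renders $\Cb=[-1/2,1/2]$ robustly invariant, and \eqref{eq:dev} holds with $\delta_{\max}(\tau)=(1-e^{-\tau})/8$. The standing assumptions of \cite{source} are therefore met.

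Choose $T=\ln2$ and equality in \eqref{eq:eps}. Then $\epsilon_\tau\le\epsilon_{\rm b}=1/4$ and $H_{\rm b}(x)=-x^2/4$, so $\Ci=\{0\}$. Every $\nabla H_i$ vanishes at $0$, so $k\equiv1$ satisfies \eqref{eq:con} on $\Ci$. Yet for $d_x=0$ the solution $x(t)=t$ leaves $\Ci$ at once and is unsafe for $t>1$. The gradient condition thus cannot be dropped from case (b).

\subsection{A Vanishing Margin}

In the plane, let $H_\pm(\x)=\pm x_2-x_1^2$ and $F=[1,0]^T$. The set $\{H_+\ge0,\ H_-\ge0\}$ is the origin. There both gradients are nonzero and $\nabla H_\pm F=0$, but the flow of $F$ leaves the set. So the CBF theorem for one function does not by itself extend to inequalities known only on an intersection. It is the margin $\xi>0$ that excludes this behavior in Theorem~\ref{thm:main}. For $\xi=0$, invariance under a joint condition on the gradients is proved in \cite{cohen}.

\subsection{Double Integrator and Spacecraft Rotation}

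Because $\stm$ is invertible, $\nabla H_i$ vanishes only where $\nabla h$ or $\nabla h_{\rm b}$ vanishes at the predicted state. For the double integrator of \cite{source}, the constraint functions are $-x_1$ and $-x_2$, so the gradient condition always holds. (Its second terminal constraint adds one more isolated point to $\I$.) For the spacecraft, $h=\omega_{\max}^2-\norm{\boldsymbol{\omega}}^2$ and $h_{\rm b}=\gamma-\frac12\boldsymbol{\omega}^T\boldsymbol{J}\boldsymbol{\omega}$, with $\boldsymbol{J}$ positive definite, are critical only at $\boldsymbol{\omega}=0$. The condition then holds whenever $\epsilon_{\rm b}<\gamma$ and $\epsilon_\tau<\omega_{\max}^2$ for all $\tau$.

\section{Conclusions}

We proved the safety theorem for disturbance-robust backup CBFs without appeal to a general invariance theorem. Constraints imposed near the implicit set, with extended class-$\mathcal{K}$ functions, need only a sign argument. Constraints imposed on the set alone reduce to the same argument after scaling the disturbance, given a locally Lipschitz controller, continuous tightening terms and nonzero active gradients. The last condition cannot be omitted.

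\begin{thebibliography}{9}

\bibitem{ames}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' {\em IEEE Transactions on Automatic Control}, vol.~62, no.~8, pp.~3861--3876, 2017.

\bibitem{gurriet}
T.~Gurriet, M.~Mote, A.~Singletary, P.~Nilsson, E.~Feron, and A.~D. Ames, ``A scalable safety critical control framework for nonlinear systems,'' {\em IEEE Access}, vol.~8, pp.~187249--187275, 2020.

\bibitem{source}
D.~E.~J. van Wijk, S.~Coogan, T.~G. Molnar, M.~Majji, and K.~L. Hobbs, ``Disturbance-robust backup control barrier functions: Safety under uncertain dynamics,'' arXiv:2409.07700, 2024.

\bibitem{jankovic}
M.~Jankovic, ``Robust control barrier functions for constrained stabilization of nonlinear systems,'' {\em Automatica}, vol.~96, pp.~359--367, 2018.

\bibitem{konda}
R.~Konda, A.~D. Ames, and S.~Coogan, ``Characterizing safety: Minimal control barrier functions from scalar comparison systems,'' arXiv:1908.09323, 2019.

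\bibitem{maghenem}
M.~Maghenem and R.~G. Sanfelice, ``Sufficient conditions for forward invariance and contractivity in hybrid inclusions using barrier functions,'' arXiv:1908.03980, 2019.

\bibitem{freire}
V.~Freire, S.~Jafarpour, and M.~M. Nicotra, ``Robust dynamic safety margins are robust control barrier functions,'' arXiv:2610.37900, 2026.

\bibitem{cohen}
M.~H. Cohen, P.~Ong, P.~Mestres, and A.~D. Ames, ``Safety filtering with an infinite number of constraints,'' arXiv:2604.15477, 2026.

\bibitem{blanchini}
F.~Blanchini and S.~Miani, {\em Set-Theoretic Methods in Control}. Birkh\"auser, 2008.

\end{thebibliography}

\end{document}
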